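# The Sample Cost of Bias Control for Stochastic Optimization with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beiser, Keith, Urbainczyk, and Wohlmuth prove convergence of stochastic projected gradient descent under two conditions: one bounds the second moment of each step, and the other bounds its bias by the squared step length. We determine, up to logarithmic factors, the worst-case number of gradient samples that one iteration needs to meet both conditions. The samples have a known variance bound, and any sequential, randomized rule with feasible output is allowed. For every closed convex constraint set, the answer is governed by a single geometric modulus. For steps of length at least $r$, the expected sample size is, up to logarithms, $r^{-2}$ for polyhedra, $r^{-3}$ for non-polyhedral second-order and semidefinite cones, and $r^{-4/p}$ for $\ell^p$ balls with $1<p\le2$ in dimension at least two. With a deterministic cap on the sample size, the cost is of order exactly $r^{-4}$ for every non-affine set. The $O(r^{-2})$ samples of the norm test suffice if and only if the set is affine.

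## 1. Introduction

We study the iterations used to solve stochastic programs of the form

$$\min_{x\in C}\ \big\{F(x)=\mathbb E[f(x;\xi)]\big\},\tag{1.1}$$

where $f(\cdot\,;\xi)$ is smooth and $C\subseteq\mathbb R^d$ is closed and convex. Let $P$ be the orthogonal projection onto $C$. From a feasible point $x$, the projected gradient method with step size $\alpha$ moves to $Q(x)=P(x-\alpha\nabla F(x))$. A sampling method moves to a random approximation of $Q(x)$. Since $P$ is non-linear, this approximation is usually biased, even when the gradient estimate is not.

Beiser et al. [2, Section 2.2] handle this with two conditions. The mean squared length of the random step must be at most a constant times $\|Q(x)-x\|^2$, and so must the norm of its bias. Their descent theorem and their rates for general convex and non-convex objectives rest on these conditions. They note that the conditions are hard to guarantee. They derive them from a norm test, which takes $O(r^{-2})$ samples for a step of length $r$, under the assumption that $P$ is twice differentiable [2, Section 2.3].

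We ask how far that implication can be extended. The convergence proofs just mentioned use the new iterate only through its feasibility and the two conditions. We therefore allow any way of turning fresh gradient samples into a point of $C$.

The answer depends on how well small pieces of $C$ can be doubled about a nearby point without leaving $C$. This is measured by a function $\psi$, defined in Section 2.3. Suppose that the sampled gradient steps have variance at most $\sigma^2$, that $n$ samples are available on average, and that $h=\sigma/\sqrt n$ is small. After a normalization of scale, we prove that the conditions can be guaranteed for all steps of length at least $r\in(0,1]$

$$\text{only if }\ r^2\ge c_1\psi(h),\qquad\text{and whenever }\ r^2\ge c_2\,\psi(h)\log^3(1/h).\tag{1.2}$$

The constants $c_1$ and $c_2$ depend on neither $C$ nor $d$. Computing $\psi$ gives the following orders as $r\to0$, with the set fixed.

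| Constraint set | Expected sample size, up to logarithms | Capped sample size |
|---|---|---|
| Non-affine polyhedron | $r^{-2}$ | $r^{-4}$ |
| $\ell^p$ ball, $1<p\le2$, $d\ge2$ | $r^{-4/p}$ | $r^{-4}$ |
| Second-order cone, $d\ge3$ | $r^{-3}$ | $r^{-4}$ |
| Semidefinite cone of order at least 2 | $r^{-3}$ | $r^{-4}$ |

Some logarithmic loss is unavoidable: every non-affine set needs at least a constant times $r^{-2}\log^2(1/r)$ samples on average. All of these are worst-case statements about one iteration. They are not lower bounds for solving (1.1) by other means.

### 1.1. Literature review and motivation

The stochastic norm test for unconstrained problems was developed by Byrd et al. [5] and extended to constrained problems in [2] and by Xie et al. [16]. Bollapragada and Gupta [4] give complexity bounds for related proximal methods. The analyses in [4, 16] control the gradient error and impose no second-order bound on the bias of the step. A recent preprint [17, Proposition 1] identifies an obstruction to enforcing a relative variance bound at all gradients by sampling until a test passes. We instead fix a smallest step length and quantify the cost.

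The closest upper bound comes from randomized multilevel Monte Carlo [3]. Asi et al. [1, Theorem 1] estimate the minimizer of a strongly convex function at a cost that is only polylogarithmic in the inverse bias. For bounded gradients, applying their estimator to the subproblem that defines $Q(x)$ meets both conditions with $O(r^{-2}\log^2(1/r))$ expected samples, whatever $C$ is. Its output, however, is an extrapolation and may lie outside $C$. Our results show that feasibility has a polynomial price on some sets and not on others.

It is well known that range constraints can rule out exactly unbiased estimation. See Hoeffding [7], Jacob and Thiery [10] for non-negative estimators, and Schwemmer et al. [15] for density matrices. Hirano and Porter [6] prove a related obstruction for non-differentiable functionals. In the positive direction, Bernoulli factories produce range-constrained unbiased outputs from coin flips [11, 12], including outputs in polytopes [14]. We know of no earlier result that determines the cost of approximately unbiased, feasible estimation for general convex sets.

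We borrow three ideas. The lower bounds hide a change of mean in a rare outlier, as in the proof of [10, Theorem 2.1]. The algorithm repeatedly commits a fixed fraction of its probability and rescales the remaining target, as Keane and O'Brien [11] do for coins. Its mean estimates use the median technique of Nemirovski and Yudin [13], in the form given by Hsu and Sabato [9].

### 1.2. Layout

Section 2 defines the sample cost and the modulus. Section 3 proves the lower bounds, and Section 4 gives an algorithm that nearly attains them. Section 5 computes the modulus for the sets in the table. Section 6 summarizes the consequences and the remaining gap.

## 2. Bias control with convex constraints

### 2.1. Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm and $B(v,t)$ for the closed ball with center $v$ and radius $t$. Throughout, $C$ is closed and convex and **contains a segment of length 2**. Any convex set with more than one point can be rescaled to satisfy this. Rescaling changes the parameters below by constant factors and does not affect orders in $r$.

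Fix an iterate $x\in C$. The i.i.d. vectors

$$Y_i=x-\alpha\nabla f(x;\xi_i)$$

have mean $y=x-\alpha\nabla F(x)$, and $Q(x)=P(y)$. Given $\sigma>0$, let $\mathcal P$ be the set of laws on $\mathbb R^d$ that satisfy $\mathbb E\|Y-y\|^2\le\sigma^2$, where $y$ always denotes the mean of the law.

A *rule* observes a uniform random seed $U$ and then reads $Y_1,Y_2,\dots$ until a stopping time $N$. It returns a point $T\in C$ that is a measurable function of $(U,Y_1,\dots,Y_N)$. The point $T$ serves as the next iterate. The method of [2] takes $N$ deterministic, given the iterate, and projects the sample mean.

Every law in $\mathcal P$ arises from the quadratic $f(z;\xi)=\frac L2\|z-\xi\|^2$, for which $Y=(1-\alpha L)x+\alpha L\xi$. Here $Y$ determines $\xi$. Our lower bounds thus apply to strongly convex quadratics, even if each sample reveals the whole function $f(\cdot\,;\xi)$.

We will often use that the barycenter of a probability measure on $C$ with finite mean lies in $C$.

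### 2.2. Descent conditions and their cost

Fix $\nu,\gamma>0$. In our notation, the conditions of [2] are the following.

**Condition 1** (second moment). $\ \mathbb E\|T-x\|^2\le(1+\nu^2)\|P(y)-x\|^2$.

**Condition 2** (bias). $\ \|\mathbb ET-P(y)\|\le\frac{\gamma^2}2\|P(y)-x\|^2$.

**Definition 2.1.** A number $n\ge1$ is *sufficient for* $r>0$ if, for every $x\in C$, there is a rule that satisfies $\mathbb EN\le n$ and Conditions 1 and 2 under every law in $\mathcal P$ with $\|P(y)-x\|\ge r$. The rule may depend on $C,x,r,\sigma,\nu$, and $\gamma$. We write $n_C(r)$ for the infimum of the sufficient numbers. We define $n_C^{\mathrm{cap}}(r)$ in the same way, with $N\le n$ almost surely in place of $\mathbb EN\le n$.

The next lemma converts the conditions into absolute error bounds.

**Lemma 2.2.** *Let $A=9\nu^2+14\gamma^2$ and $A'=\min\{\gamma^2/2,\nu^2/3\}$.*

*(i) Suppose that $n$ is sufficient for $r\le1/2$, and set $\delta=Ar^2$. For every $v\in C$ there is a rule such that*

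$$\mathbb EN\le n,\qquad\|\mathbb ET-y\|\le\delta,\qquad\mathbb E\|T-y\|^2\le\delta\tag{2.1}$$

*under every law in $\mathcal P$ with $y\in C\cap B(v,r)$. The same holds for capped sample sizes, and for any subclass of $\mathcal P$.*

*(ii) If $r\le1$, $\|P(y)-x\|\ge r$, and*

$$\|\mathbb ET-P(y)\|+\mathbb E\|T-P(y)\|^2\le A'r^2,$$

*then Conditions 1 and 2 hold.*

*Proof.* Put $s=\|P(y)-x\|$ and expand

$$\mathbb E\|T-x\|^2-s^2=\mathbb E\|T-P(y)\|^2+2\langle\mathbb ET-P(y),P(y)-x\rangle.\tag{2.2}$$

For (i), note that $C$ contains a point at distance at least 1 from $v$. It therefore contains a point $x$ with $\|x-v\|=2r$. Use the rule for this $x$. If $y\in C\cap B(v,r)$, then $P(y)=y$ and $r\le s\le3r$. The bias is at most $9\gamma^2r^2/2$. By (2.2), the mean squared error is at most $\nu^2s^2+\gamma^2s^3\le Ar^2$.

For (ii), Condition 2 is immediate. The right-hand side of (2.2) is at most $(1+2s)A'r^2\le3A's^2$, which gives Condition 1. ∎

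All of our lower bounds start from part (i). They therefore persist if the rule is told that the step length lies in $[r,3r]$.

### 2.3. The reflection modulus

Suppose that a rule has located its target $z\in C$ to within distance $t$. To save samples, it stops with probability $1/2$ and returns a point $a$. For the result to be unbiased, the remaining outputs must have mean $2z-a$, the reflection of $a$ in $z$. This is impossible if the reflection is infeasible. Returning $a$ also contributes to the mean squared error. These two effects suggest the loss

$$\ell(z,a)=\operatorname{dist}(2z-a,C)+\|z-a\|^2.$$

**Definition 2.3.** For $0<t\le1$ and $h>0$, let

$$\omega(t)=\sup_{\bar x\in C}\ \inf_{a\in C}\ \sup_{z\in C\cap B(\bar x,t)}\ell(z,a),\qquad\psi(h)=\sup_{0<t\le1}\min\Big\{1,\frac{h^2}{t^2}\Big\}\,\omega(t).$$

We call $\omega$ the *reflection modulus* of $C$.

These functions satisfy

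$$t^2\le\omega(t)\le t+t^2\le2,\qquad\psi(\lambda h)\le\lambda^2\psi(h)\quad\text{for }\lambda\ge1.\tag{2.3}$$

For the lower bound on $\omega$, let $\bar x$ be the midpoint of a segment of length 2. For the upper bound, take $a=\bar x$. The inequality for $\psi$ follows from its definition.

## 3. Lower bounds

We begin with the outlier construction. Write $\mathbb E_v$ for expectation when every sample equals $v$.

**Lemma 3.1.** *Consider a rule that stops almost surely when every sample equals $v$. For $q\in(0,1]$, define a measure on $C$ by*

$$m(S)=\mathbb E_v\big[(1-q)^N\mathbf 1\{T\in S\}\big].$$

*Its mass is at least $1-q\,\mathbb E_vN$. For every $y$ with $\|y-v\|^2\le q\sigma^2$, there is a law in $\mathcal P$ with mean $y$ under which $\mathbb P(T\in S)\ge m(S)$ for all Borel sets $S$.*

*Proof.* The first claim follows from $(1-q)^N\ge1-qN$. For the second, let $Y=v+(y-v)/q$ with probability $q$, and $Y=v$ otherwise. This law has mean $y$ and variance $(1-q)\|y-v\|^2/q\le\sigma^2$.

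On the constant input $v$, the stopping time is a function $N_v(U)$ of the seed. Given $U$, the first $N_v(U)$ samples of the new law all equal $v$ with probability at least $(1-q)^{N_v(U)}$. On that event, the rule returns the same point as on the constant input. ∎

### 3.1. General constraint sets

The measure $m$ is common to all nearby means, so its barycenter is a natural candidate for $a$ in Definition 2.3. This controls $\omega(t)$ for $t$ up to about $\sigma/\sqrt n$. To reach larger $t$, we shrink the ball towards a point $u$, apply the lemma there, and iterate on $u$.

**Theorem 3.2.** *There is $c_1>0$, depending only on $\nu$ and $\gamma$, such that if $n$ is sufficient for $r$, then*

$$r^2\ge c_1\,\psi(\sigma/\sqrt n).$$

*Proof.* Let $h=\sigma/\sqrt n$ and $\delta=Ar^2$. Since $\psi\le2$, we may assume that $r\le\min\{1/2,1/(4A)\}$.

*Step 1: reduction to $h\le r$.* Suppose that $h>r$. Choose $v,y\in C$ at distance $r$, and use the rule of Lemma 2.2(i) for $v$. Apply Lemma 3.1 with $q=r^2/\sigma^2<1/n$. The laws of $T$ under the constant input and under the outlier law both dominate $m$. After subtracting $m$, each has mass at most $r^2/h^2$. Integrate $T-v$ against the two remainders. The Cauchy–Schwarz inequality and (2.1) give

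$$r-2\delta\le\|\mathbb ET-\mathbb E_vT\|\le\frac rh\big(r+2\sqrt\delta\big).$$

Since $\delta\le r/4$, we obtain $h\le A_1r$ with $A_1=2+4\sqrt A$. The number $A_1^2n$ is also sufficient, and $\psi(h)\le A_1^2\psi(h/A_1)$. It is therefore enough to prove $\psi(h)\le44\delta$ when $h\le r$.

*Step 2: a self-map of $C$.* Fix $\bar x\in C$ and $t\in(0,1]$, and set

$$V=C\cap B(\bar x,t),\qquad\tau=\min\Big\{1,\frac{h^2}{2t^2}\Big\},\qquad q=\frac{\tau^2t^2}{\sigma^2},\qquad\eta=\frac\delta\tau.$$

Then $qn\le\tau/2$ and $\tau t\le h\le r$. We will show that $\omega(t)\le22\eta$. By (2.3), we may assume that $\eta\le1$.

For $u\in C$ and $z\in V$, put $y_z=(1-\tau)u+\tau z$, and let $v=y_{\bar x}$. Each $y_z$ lies in $C\cap B(v,\tau t)$. Take the rule of Lemma 2.2(i) for $v$ and the measure $m$ of Lemma 3.1, whose mass is at least $1-\tau/2$. Let $\bar m$ be $m$ normalized to mass one, and let $\Phi(u)\in C$ be its barycenter. Neither depends on $z$.

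Under the outlier law with mean $y_z$, the law of $T$ equals $(1-\tau/2)\bar m$ plus $\tau/2$ times a probability measure on $C$. Let $b(u,z)\in C$ be the barycenter of the latter. The bias bound in (2.1) becomes

$$\Big\|\big(1-\tfrac\tau2\big)\Phi(u)+\tfrac\tau2\,b(u,z)-(1-\tau)u-\tau z\Big\|\le\tau\eta.\tag{3.1}$$

Next, apply Jensen's inequality and expand around $y_z$:

$$\begin{aligned}\big(1-\tfrac\tau2\big)\|\Phi(u)-z\|^2&\le\mathbb E\|T-z\|^2\\&\le(1-\tau)^2\|u-z\|^2+2\delta\|u-z\|+\delta\\&\le\big(1-\tfrac{3\tau}4\big)\|u-z\|^2+5\tau\eta.\end{aligned}\tag{3.2}$$

The last line uses $2\delta\|u-z\|\le\frac\tau4\|u-z\|^2+4\tau\eta^2$ and $\eta\le1$.

*Step 3: averaging an orbit.* The map $\Phi$ need not be continuous, so we average an orbit, as in the proof of the Markov–Kakutani theorem. Let $u_0=\bar x$ and $u_{i+1}=\Phi(u_i)$. By (3.2),

$$\|u_{i+1}-z\|^2-20\eta\le\frac{1-3\tau/4}{1-\tau/2}\,\big(\|u_i-z\|^2-20\eta\big).$$

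The orbit is therefore bounded, and $\limsup_i\|u_i-z\|^2\le20\eta$ for each $z\in V$. Let $a\in C$ be a limit point of the averages $\bar u_M=M^{-1}\sum_{i<M}u_i$. By convexity, $\|a-z\|^2\le20\eta$ for every $z\in V$.

Now average (3.1) over $u=u_0,\dots,u_{M-1}$. Writing $\bar b_M\in C$ for the average of the points $b(u_i,z)$, we find

$$\Big\|\frac\tau2\big(\bar u_M+\bar b_M-2z\big)+\Big(1-\frac\tau2\Big)\frac{u_M-u_0}M\Big\|\le\tau\eta.$$

In the limit, $\operatorname{dist}(2z-a,C)\le2\eta$. Thus $\ell(z,a)\le22\eta$ on $V$.

Since $\bar x$ was arbitrary, $\omega(t)\le22\delta/\tau$. Finally, $\min\{1,h^2/t^2\}\le2\tau$, and so $\psi(h)\le44\delta$. ∎

A single-scale version of this bound holds for Gaussian noise with known covariance. It will show that the exponents above 2 in the expected sample size do not depend on outliers.

**Proposition 3.3.** *Restrict Definition 2.1 to the laws $\mathsf N(y,\sigma^2I/d)$, $y\in\mathbb R^d$. If $n$ is sufficient for $r\le1/2$ in this sense, then*

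$$\omega(t)\le4Ar^2\qquad\text{for }\ t=\min\Big\{r,\frac\sigma{3d\sqrt n}\Big\}.$$

*Proof.* Fix $\bar x\in C$ and take the rule of Lemma 2.2(i) for $v=\bar x$. Let $S_N=\sum_{i\le N}(Y_i-\bar x)$. For $z\in C\cap B(\bar x,t)$, the likelihood ratio of mean $z$ to mean $\bar x$ at time $N$ is at least

$$W=\exp\Big(-\frac{dt\|S_N\|}{\sigma^2}-\frac{dt^2N}{2\sigma^2}\Big).$$

Under mean $\bar x$, Wald's identity gives $\mathbb E\|S_N\|^2\le\sigma^2n$. Hence $\mathbb EW\ge1-\frac13-\frac1{18}>\frac12$.

The law of $T$ under each such $z$ thus dominates the same measure $\mathbb E[W\mathbf 1\{T\in\cdot\}]$, of mass greater than $1/2$. Let $a$ be the barycenter of its normalization. As in Step 2 above, (2.1) gives $\frac12\|a-z\|^2\le\delta$ and $\|\frac12(a+b)-z\|\le\delta$ for some $b\in C$. Therefore $\ell(z,a)\le4\delta$. ∎

### 3.2. Non-affine constraint sets

One supporting hyperplane is enough to put the conditions beyond the reach of the norm test.

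**Theorem 3.4.** *Suppose that $C$ is not affine. There are $c,c'>0$, depending on $C,\sigma,\nu$, and $\gamma$, such that for all sufficiently small $r$,*

$$c\,r^{-4}\le n_C^{\mathrm{cap}}(r)\le c'r^{-4}\qquad\text{and}\qquad n_C(r)\ge c\,r^{-2}\log^2(1/r).$$

*Proof.* The projected mean of $n$ samples has bias at most $\sigma/\sqrt n$ and mean squared error at most $\sigma^2/n$, because $P$ is non-expansive. Lemma 2.2(ii) then gives the upper bound.

Since $C$ is not affine, it has a relative boundary point $w$ and a supporting hyperplane at $w$ that does not contain $C$. Hence there are an affine function $\lambda\ge0$ on $C$ and a unit vector $e$ such that $w+se\in C$ and $\lambda(w+se)=s$ for all small $s\ge0$. Let $\Lambda$ be the Lipschitz constant of $\lambda$, and put $\delta'=\Lambda Ar^2$. Take $r\le\min\{1/2,\sigma\}$ small enough that $4\delta'\le r$ and $w+re\in C$.

*Capped sample size.* Apply Lemmas 2.2(i) and 3.1 with $v=w+4\delta'e$, $y=w$, and $q=(4\delta'/\sigma)^2$. Since $\lambda(T)\ge0$ and $N\le n$,

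$$\delta'\ge\mathbb E\lambda(T)\ge(1-q)^n\,\mathbb E_v\lambda(T)\ge3\delta'(1-qn).$$

Thus $qn\ge2/3$, that is, $n\ge\sigma^2/(24\Lambda^2A^2r^4)$.

*Expected sample size.* Use the rule for $v=w+re$. For $s\in[4\delta',r]$, apply Lemma 3.1 with $y=v-se$ and $q=s^2/\sigma^2$. We obtain

$$\mathbb E_v[(1-q)^N\lambda(T)]\le r-s+\delta',\qquad\mathbb E_v\lambda(T)\ge r-\delta'.$$

Subtract these inequalities, use $1-(1-q)^N\le\min\{1,qN\}$, and divide by $s$:

$$\mathbb E_v\Big[\lambda(T)\min\Big\{\frac1s,\frac{Ns}{\sigma^2}\Big\}\Big]\ge\frac12.$$

Sum over the values $s=r,r/2,r/4,\dots$ that lie in $[4\delta',r]$. Their number $J$ is at least $\log_2(r/(4\delta'))$. Splitting the sum of the minima at $s=\sigma/\sqrt N$ gives two geometric series, with total at most $4\sqrt N/\sigma$. By the Cauchy–Schwarz inequality and (2.1),

$$\frac J2\le\frac4\sigma\,\mathbb E_v\big[\lambda(T)\sqrt N\big]\le\frac4\sigma\big(1+\Lambda\sqrt A\big)r\sqrt n.$$

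Since $r/(4\delta')=1/(4\Lambda Ar)$, the claim follows. ∎

In our notation, the norm test of [2, Condition 3] asks for a deterministic sample size $N$ with

$$\frac{\mathbb E\|Y-y\|^2}N\le\theta^2\|P(y)-x\|^2.\tag{3.3}$$

**Corollary 3.5.** *The following are equivalent.*

*(a) $C$ is affine.*

*(b) $n_C(r)=O(r^{-2})$ as $r\to0$.*

*(c) For some $\theta,\gamma>0$ and some $N_0$, the projected sample mean satisfies Condition 2 for all $x\in C$, all laws in $\mathcal P$, and all $N\ge N_0$ for which (3.3) holds.*

*Proof.* If $C$ is affine, the projected sample mean is unbiased. This gives (c), and (2.2) gives (b) with $N=\lceil\sigma^2/(\nu r)^2\rceil$. Theorem 3.4 shows that (b) implies (a).

Assume (c). The size $N=\max\{N_0,\lceil\sigma^2/(\theta r)^2\rceil\}$ satisfies (3.3) for all steps of length at least $r$. By non-expansiveness, Condition 1 holds with $1+\nu^2=(1+\theta)^2$. For these parameters, $n_C^{\mathrm{cap}}(r)=O(r^{-2})$, so Theorem 3.4 gives (a). ∎

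**Remark 3.6** (Comparison to [2]). Corollary 3.5 is consistent with the implication in [2, Section 2.3], because $P$ is differentiable on all of $\mathbb R^d$ only when $C$ is affine. Indeed, a derivative at a relative boundary point $w$ would be the identity on the span of $C-w$. It would also annihilate a non-zero outward normal in that span. The corollary shows that a uniform implication holds for no larger class of sets.

## 4. A nearly optimal algorithm

We now turn the idea behind Definition 2.3 into a rule. It needs a mean estimator with light tails, for which we include the standard argument [9, 13].

**Lemma 4.1.** *Let $K\ge3$ be an integer and let $\varepsilon>0$. From $K\lceil144\sigma^2/\varepsilon^2\rceil$ samples one can compute $\widehat Y$ such that, under every law in $\mathcal P$, the excess $e=(\|\widehat Y-y\|-\varepsilon)_+$ satisfies*

$$\mathbb Ee\le2^{-K}\varepsilon,\qquad\mathbb Ee^2\le2^{-K}\varepsilon^2.$$

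*Proof.* Split the samples into $K$ equal blocks. Around each block mean, take the smallest closed ball that contains more than half of the block means. Let $\widehat Y$ be the center of the smallest of these balls, breaking ties by index.

Suppose that more than half of the block means lie in $B(y,t/3)$. The chosen ball then has radius at most $2t/3$ and contains one of them, so $\|\widehat Y-y\|\le t$. By Chebyshev's inequality, each block mean lies outside $B(y,t/3)$ with probability at most $\varepsilon^2/(16t^2)$. A union bound over subsets of blocks gives

$$\mathbb P(\|\widehat Y-y\|>t)\le\Big(\frac\varepsilon{2t}\Big)^K\qquad\text{for }t\ge\varepsilon.$$

Integration yields $\mathbb Ee\le2^{-K}\varepsilon/(K-1)$ and $\mathbb Ee^2\le2^{1-K}\varepsilon^2/((K-1)(K-2))$. ∎

For $\bar x\in C$ and $t\in(0,1]$, fix a point $a(\bar x,t)\in C$ with

$$\sup_{z\in C\cap B(\bar x,t)}\ell\big(z,a(\bar x,t)\big)<2\omega(t).\tag{4.1}$$

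The supremum is continuous in the point $a$ and upper semicontinuous in $\bar x$. Taking the first suitable point of a countable dense subset of $C$ therefore makes this choice Borel in $\bar x$.

**Algorithm 1** (Feasible estimation by repeated reflection).

*Input:* an integer $K\ge3$. Set $G_0=P$ and $t_k=2^{(k-K)/2}$.

For $k=0,1,\dots,K$:

1. Compute $\widehat Y_k$ from fresh samples by Lemma 4.1, with $\varepsilon=2^{-k}t_k$. Set $\hat z_k=G_k(\widehat Y_k)$.
2. If $k=K$, return $a_K=\hat z_K$.
3. Set $a_k=a(\hat z_k,t_k)$. Toss a fair coin, and return $a_k$ on heads.
4. Define $G_{k+1}(\cdot)=P\big(2G_k(\cdot)-a_k\big)$.

**Proposition 4.2.** *Under every law in $\mathcal P$, Algorithm 1 returns a point $T\in C$ and satisfies*

$$\mathbb EN\le192\sigma^2K^22^K+2K,\tag{4.2}$$

$$\|\mathbb ET-P(y)\|+\mathbb E\|T-P(y)\|^2\le20K\,\psi(2^{-K/2}).\tag{4.3}$$

*Proof.* Level $k$ is reached with probability $2^{-k}$ and uses $K\lceil144\sigma^22^{k+K}\rceil$ samples. Summing over $k$, and using $K+1\le4K/3$, gives (4.2).

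For the error analysis, imagine that all levels are computed regardless of the coins. Then $T=a_J$, where $J$ is independent of the samples, $\mathbb P(J=k)=2^{-k-1}$ for $k<K$, and $\mathbb P(J=K)=2^{-K}$.

Let $z_k=G_k(y)\in C$, so that $z_0=P(y)$. Every realization of $G_k$ is $2^k$-Lipschitz. Since $2^{-K}\le t_k$, Lemma 4.1 provides random variables $e_k\ge0$ with

$$\|\hat z_k-z_k\|\le t_k+e_k,\qquad\mathbb Ee_k\le t_k^2,\qquad\mathbb Ee_k^2\le t_k^2.\tag{4.4}$$

For $k<K$, the segment from $\hat z_k$ to $z_k$ contains a point $z'\in C\cap B(\hat z_k,t_k)$ with $\|z'-z_k\|\le e_k$. Hence

$$\ell(z_k,a_k)\le2\ell(z',a_k)+2e_k+2e_k^2.$$

By (4.1), (4.4), and (2.3), the expectation of the right-hand side is at most $8\omega(t_k)$. Because $2^{-k}=t_0^2/t_k^2$, it follows that

$$2^{-k}\,\mathbb E\ell(z_k,a_k)\le8\psi(t_0).\tag{4.5}$$

To bound the bias, use the telescoping identity

$$\sum_{k<K}2^{-k-1}a_k+2^{-K}z_K-z_0=\sum_{k<K}2^{-k-1}\big(z_{k+1}-(2z_k-a_k)\big).$$

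We have $z_{k+1}=P(2z_k-a_k)$, and (4.4) gives $\mathbb E\|a_K-z_K\|\le2$. Thus

$$\|\mathbb ET-z_0\|\le\sum_{k<K}2^{-k-1}\,\mathbb E\operatorname{dist}(2z_k-a_k,C)+2\cdot2^{-K}.\tag{4.6}$$

To bound the mean squared error, note that $\|z_{k+1}-z_0\|\le\|2z_k-a_k-z_0\|$, since $z_0\in C$. The parallelogram law gives

$$\tfrac12\|a_k-z_0\|^2+\tfrac12\|z_{k+1}-z_0\|^2\le\|z_k-z_0\|^2+\|z_k-a_k\|^2.$$

Multiplying by $2^{-k}$ and summing, we obtain

$$\sum_{k<K}2^{-k-1}\|a_k-z_0\|^2+2^{-K}\|z_K-z_0\|^2\le\sum_{k<K}2^{-k}\|z_k-a_k\|^2.$$

Also, $\|a_K-z_0\|^2\le2\|z_K-z_0\|^2+2\|a_K-z_K\|^2$, and (4.4) gives $\mathbb E\|a_K-z_K\|^2\le4$. Therefore

$$\mathbb E\|T-z_0\|^2\le2\sum_{k<K}2^{-k}\,\mathbb E\|z_k-a_k\|^2+8\cdot2^{-K}.\tag{4.7}$$

Add (4.6) and (4.7), and apply (4.5) together with $2^{-K}=t_0^2\le\psi(t_0)$. The total is at most $(16K+10)\psi(t_0)\le20K\psi(t_0)$. ∎

The next theorem completes the proof of (1.2).

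**Theorem 4.3.** *There are $c_2>0$, depending only on $\nu$ and $\gamma$, and $h_0>0$, depending only on $\sigma$, with the following property. If $h=\sigma/\sqrt n\le h_0$ and*

$$c_2\,\psi(h)\log^3(1/h)\le r^2\le1,$$

*then $n$ is sufficient for $r$.*

*Proof.* Let $K$ be the largest integer with $400K^22^Kh^2\le1$. For $h_0$ small enough, $3\le K\le2\log_2(1/h)$ and $2K\le n/2$. Then (4.2) gives $\mathbb EN\le n$.

By the choice of $K$, we have $h^2\le2^{-K}<800(K+1)^2h^2$. By (2.3), the right-hand side of (4.3) is at most $16000K(K+1)^2\psi(h)$. For $c_2$ large enough, this is at most $A'r^2$, and Lemma 2.2(ii) applies. ∎

**Remark 4.4** (Comparison to [1]). A multilevel estimator adds a rare correction and divides it by its probability, which can move the output far outside $C$. Algorithm 1 instead chooses its early outputs so that the mean required of the later outputs stays nearly feasible. Apart from computing the points $a_k$, it uses at most $\sum_k2^{-k}(k+1)\le4$ projections on average.

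## 5. Examples

In this section, $\lesssim$ and $\asymp$ hide constants that depend on the fixed set and on $\sigma,\nu,\gamma$. Estimates of $\omega(t)$ are for sufficiently small $t$. Each upper bound comes with an explicit choice of the point $a$.

### 5.1. Polyhedra

This class includes the orthant and the portfolio constraints used in the experiments of [2].

**Proposition 5.1.** *If $C$ is a polyhedron, then $\omega(t)\asymp t^2$.*

*Proof.* By (2.3), only the upper bound is needed. Write $C=\{z:s_i(z)\ge0,\ 1\le i\le M\}$, where the $s_i$ are affine with unit gradients.

There are $H,\varepsilon_0>0$ with the following property. If $\bar x\in C$ and $s_i(\bar x)\le\varepsilon\le\varepsilon_0$ for all $i$ in an index set $I$, then some $a\in C$ has $s_i(a)=0$ for $i\in I$ and $\|a-\bar x\|\le H\varepsilon$. When the face defined by $I$ is non-empty, this is Hoffman's error bound [8]. When it is empty, the linear program $\min_C\max_{i\in I}s_i$ has a positive value, and we take $\varepsilon_0$ below all such values.

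Let $R=H+2$ and $t\le\varepsilon_0R^{-M}$. Given $\bar x\in C$, one of the $M+1$ intervals $(R^jt,R^{j+1}t]$, $0\le j\le M$, contains none of the numbers $s_i(\bar x)$. For this $j$, take $I=\{i:s_i(\bar x)\le R^jt\}$ and the corresponding point $a$.

Let $z\in C\cap B(\bar x,t)$. If $i\in I$, then $s_i(2z-a)=2s_i(z)\ge0$. If $i\notin I$, then

$$s_i(2z-a)\ge R^{j+1}t-2t-HR^jt\ge0.$$

Hence $2z-a\in C$, and $\ell(z,a)\le(1+HR^M)^2t^2$. ∎

### 5.2. Norm balls

**Proposition 5.2.** *If $C$ is the unit $\ell^p$ ball with $1<p\le2$ and $d\ge2$, then $\omega(t)\asymp t^p$.*

*Proof.* Let $g(z)=\sum_i|z_i|^p$. Radial rescaling shows that $\operatorname{dist}(z,C)\le(g(z)-1)_+$.

For the upper bound, take $a=\bar x$ if $B(\bar x,2t)\subseteq C$; then $\ell\le t^2$. Otherwise take a boundary point $a$ within $2t$ of $\bar x$. For $z\in C\cap B(\bar x,t)$, the scalar inequality $|b+c|^p+|b-c|^p\le2|b|^p+2|c|^p$ gives

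$$g(2z-a)\le2g(z)+2g(z-a)-g(a)\le1+2d(3t)^p.$$

Since $\|z-a\|\le3t$, we get $\ell(z,a)\lesssim t^p$.

For the lower bound, let $\bar x=e_1$ and $s=t/2$. The boundary points $(1-s^p)^{1/p}e_1\pm se_2$ lie in $B(\bar x,t)$. Given $a\in C$, choose the one, say $z$, with $z_2a_2\le0$. By convexity, $|2z_i-a_i|^p+|a_i|^p-2|z_i|^p\ge0$ for every $i$. For $i=2$, this quantity is at least $(2^p-2)s^p$. Summing gives

$$g(2z-a)\ge1+(2^p-2)s^p.$$

As $g$ is Lipschitz on $B(0,3)$, it follows that $\operatorname{dist}(2z-a,C)\gtrsim t^p$. ∎

### 5.3. Second-order and semidefinite cones

At distance $\rho$ from the apex of a round cone, there are two natural choices of $a$. The apex costs about $\rho^2$. A nearby boundary point costs about $t^2/\rho$, because the boundary has curvature of order $1/\rho$. These costs balance at $\rho=t^{2/3}$.

**Proposition 5.3.** *We have $\omega(t)\asymp t^{4/3}$ for the second-order cone $\{(u,w)\in\mathbb R\times\mathbb R^{d-1}:\|w\|\le u\}$ with $d\ge3$. The same holds for the cone of positive semidefinite $k\times k$ matrices, $k\ge2$, with the Frobenius norm.*

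*Proof.* Put $\rho=t^{2/3}$, so that $t^2/\rho=\rho^2=t^{4/3}$, and assume that $t\le\rho/20$. For the second-order cone, let $g(u,w)=\|w\|-u$. Then $g_+/\sqrt2\le\operatorname{dist}(\cdot,C)\le g_+$.

*Second-order cone, upper bound.* Let $z\in C\cap B(\bar x,t)$. If $\|\bar x\|\le\rho$, take $a=0$; then $\ell(z,a)\le4\rho^2$. If $B(\bar x,2t)\subseteq C$, take $a=\bar x$; then $\ell(z,a)\le t^2$.

In the remaining case, take a boundary point $a$ within $2t$ of $\bar x$. Along the segment from $a$ to $2z-a$, we have $\|w\|\ge(\rho-2t)/\sqrt2-6t\ge\rho/4$. The Hessian of $g$ thus has norm at most $4/\rho$ there, and

$$g(2z-a)\le2g(z)-g(a)+\frac4\rho(3t)^2\le36\rho^2.$$

Together with $\|z-a\|\le3t$, this gives $\ell(z,a)\lesssim\rho^2$.

*Second-order cone, lower bound.* Let $\bar x=(\rho,\rho e_1)$ and $\varphi=t/\rho$. The points

$$z_\pm=(\rho,\rho e_\pm),\qquad e_\pm=e_1\cos\varphi\pm e_2\sin\varphi,$$

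lie in $C\cap B(\bar x,t)$. Let $a=(u,w)\in C$. If either point is farther than $\rho/4$ from $a$, its loss exceeds $\rho^2/16$.

Otherwise $w_1\ge\rho/2$, and by symmetry we may assume that $w_2\le0$. The component of $w$ orthogonal to $e_+$ has length at least $w_1\sin\varphi-w_2\cos\varphi\ge t/4$. The same is true of $w'=2\rho e_+-w$, and $\|w'\|\le5\rho/4$. Consequently,

$$\|w'\|-\langle w',e_+\rangle\ge\frac{(t/4)^2}{2\|w'\|}\ge\frac{\rho^2}{40}.$$

Since $\langle w',e_+\rangle\ge2\rho-u$, we conclude that $g(2z_+-a)\ge\rho^2/40$.

*Semidefinite cone, upper bound.* Given $\bar x=X\succeq0$, let $\Pi$ be its spectral projector for the eigenvalues greater than $\rho$, and take $a=X\Pi$. Let $Z=X+E\succeq0$ with $\|E\|\le t$. Then $\|Z-a\|\le t+\sqrt k\rho$. For a unit vector $v$, write $v_1=\Pi v$ and $v_2=v-v_1$. We have

$$\begin{aligned}v^\top(2Z-a)v&=v_1^\top(X+2E)v_1+4v_1^\top Ev_2+2v_2^\top Zv_2\\&\ge\frac\rho2\|v_1\|^2-4t\|v_1\|\ \ge\ -\frac{8t^2}\rho.\end{aligned}$$

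Thus $\operatorname{dist}(2Z-a,C)\le8\sqrt k\rho^2$.

*Semidefinite cone, lower bound.* For $k=2$, the linear isometry

$$X\mapsto\frac1{\sqrt2}\big(X_{11}+X_{22},\ X_{11}-X_{22},\ 2X_{12}\big)$$

identifies the cone with the second-order cone in $\mathbb R^3$. For larger $k$, place the points $\bar x$ and $z_\pm$ in the leading $2\times2$ block. Extracting that block is linear and non-expansive and preserves semidefiniteness, so it cannot increase $\ell(z_\pm,a)$. The lower bound carries over. ∎

### 5.4. Sample sizes

**Corollary 5.4.** *Suppose that $\omega(t)\asymp t^\beta$ for some $\beta\in(1,2]$. Then, as $r\to0$,*

$$r^{-4/\beta}\lesssim n_C(r)\lesssim r^{-4/\beta}\log^{2+2/\beta}(1/r).$$

*If $\beta<2$, the lower bound also holds when only the Gaussian laws of Proposition 3.3 are considered.*

*Proof.* The assumption and (2.3) give $\psi(h)\asymp h^\beta$ for small $h$. As $\psi$ is positive and non-decreasing, Theorem 3.2 gives the lower bound.

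For the upper bound, run Algorithm 1 with the least $K\ge3$ such that $20K\psi(2^{-K/2})\le A'r^2$. Minimality gives $2^K\lesssim(K/r^2)^{2/\beta}$ and hence $K\lesssim\log(1/r)$. Apply Proposition 4.2 and Lemma 2.2(ii).

Finally, if $\beta<2$, then $\omega(r)>4Ar^2$ for small $r$. The minimum in Proposition 3.3 must therefore be its second argument, and $n^{-\beta/2}\lesssim r^2$. ∎

Propositions 5.1–5.3, Corollary 5.4, and Theorem 3.4 establish the table in the introduction.

## 6. Conclusion

Among rules with feasible output, the reflection modulus determines the worst-case cost of the descent conditions of [2] up to logarithmic factors. The sample size of the norm test guarantees these conditions uniformly only for affine constraints. For every other set, a capped sample size must grow like the square of that size. Random sample sizes remove all but a polylogarithmic part of the excess on polyhedra. On non-polyhedral second-order and semidefinite cones, an extra factor of $1/r$ remains for every rule, even under Gaussian noise.

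We have not determined the exact powers of the logarithm. For non-affine polyhedra, our bounds place $n_C(r)$ between constant multiples of $r^{-2}\log^2(1/r)$ and $r^{-2}\log^3(1/r)$.
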